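\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\title{Boundary observability for gas giant metrics:\\ counterexamples and corrected inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\maketitle

\begin{abstract}
De Hoop, Kykk\"anen and Tr\'elat stated a two-sided boundary observability inequality, with optimal time $\beta+2$, for waves on $(0,1)\times M$ with the metric $dx^2+x^{-\beta}g_1(x)$. We show that this statement is false for every $\beta>0$, and we give elementary proofs of two replacements.

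If $g_1$ is independent of $x$, a two-sided inequality with a different energy holds for $T>T_\beta=2\int_0^1(1-s^\beta)^{-1/2}ds$ and fails for $T<T_\beta$. If $g_1$ depends smoothly on $x\in[0,1]$, observability can fail in every time. When the slices $\{x\}\times M$ shrink at a strictly positive rate as $x$ increases, we prove a lower bound in a Sobolev norm for large times. Both positive results rest on one weighted energy estimate in the normal variable.
\end{abstract}

\section{Introduction}

Let $M$ be a closed manifold of dimension $n\geq1$, let $\beta>0$, and let $g_1(x)$ be a family of Riemannian metrics on $M$ that is smooth for $x\in[0,1]$. On $X=(0,1)\times M$ we consider the gas giant metric
\[
g=dx^2+x^{-\beta}g_1(x),
\]
which is singular at $x=0$. We write $G=g_1(0)$ and call $g$ \emph{separable} if $g_1\equiv G$. The question is whether a wave on $X$ is stably determined by its flux through the singular boundary.

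\subsection{Main results}

We use the setting of~\cite{dHKT}. Put
\[
\nu=\frac12+\frac{\beta n}{4},\qquad k=\nu+\frac12>1,\qquad
\rho=\Big(\frac{\det g_1}{\det G}\Big)^{1/4},\qquad \sigma=x^{1-k}\rho .
\]
Take the nonnegative Laplace--Beltrami operator of $g$, with the Friedrichs condition at $x=0$ and the Dirichlet or Neumann condition at $x=1$. Let $\triangle_g$ be its conjugate under the unitary map $z\mapsto u=\sigma z$ onto $L^2(X,dx\,dv_G)$. We study
\begin{equation}\label{wave}
\partial_t^2u+\triangle_gu=0,\qquad u|_{t=0}=u_0,\qquad \partial_tu|_{t=0}=u_1,
\end{equation}
with data in the dense subspace $\cD=\bigcap_jD(\triangle_g^j)$. For such data the trace
\[
\cC u=\lim_{x\to0^+}x^{\frac12-\nu}\partial_xu
\]
exists in $L^2(M)$ by Lemma~\ref{lem:regular}, and the observation is
\[
\cO_T[u]=\int_0^T\!\!\int_M|\cC u|^2\,dv_G\,dt .
\]

The main theorem of de Hoop, Kykk\"anen and Tr\'elat~\cite[Theorem~1]{dHKT} asserts that, for every gas giant metric and every $T>\beta+2$,
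\begin{equation}\label{claim}
c_T\,\mathcal E_\nu[u_0,u_1]\leq\cO_T[u]\leq C_T\,\mathcal E_\nu[u_0,u_1],
\end{equation}
and that the threshold $\beta+2$ is optimal. Their energy is
\[
\mathcal E_\nu[u_0,u_1]=\|u_0\|^2_{H_x^{k}L^2(M)}+\|u_1\|^2_{H_x^{k-1}L^2(M)}+\|\triangle_G^{1/2}u_0\|^2_{H_x^{k-1}L^2(M)},
\]
where $H^s_x$ is a Bessel--Sobolev scale in the variable $x$ alone. We only need to know that, for $s\geq0$, the space $H^s_x$ contains $C_c^\infty(0,1)$ and embeds continuously in $L^2(0,1)$.

\emph{That theorem cannot be proved as stated, because it is false.} Define
\[
T_\beta=2\int_0^1\frac{ds}{\sqrt{1-s^\beta}} .
\]
For a separable metric, this is the length of a geodesic that leaves $x=0$, grazes $x=1$ and returns. For example, $T_1=4$ and $T_2=\pi$.

\begin{theorem}[Counterexamples]\label{thm:false}
Fix any $\beta>0$, any $(M,G)$ and either boundary condition at $x=1$.
\begin{enumerate}
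\item[(a)] For the separable metric, the upper bound in \eqref{claim} fails for all $T>T_\beta$.
\item[(b)] For the separable metric, the lower bound in \eqref{claim} fails for all $T<T_\beta$.
\item[(c)] There is a gas giant metric, equal to the separable one near $x=0$, such that $\inf\{\cO_T[u]:\|u_0\|_{L^2}=1\}=0$ for every $T>0$. In particular, the lower bound in \eqref{claim} fails for every $T$.
\end{enumerate}
\end{theorem}

So the energy and the threshold must both be changed, and non-separable metrics require a geometric hypothesis. The corrected statements use the conserved energy
\[
E[u_0,u_1]=\|\triangle_g^{k/2}u_0\|_{L^2}^2+\|\triangle_g^{(k-1)/2}u_1\|_{L^2}^2 .
\]
They hold for all $\beta>0$, all $n\geq1$ and both boundary conditions. In the separable case $\triangle_G$ commutes with $\triangle_g$, and we set $S=(1+\triangle_G\triangle_g^{-1})^{1/(2\beta)}$.

\begin{theorem}[Separable case]\label{thm:sep}
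Let $g$ be separable. For every $T>T_\beta$ there are constants $0<c_T\leq C_T$ such that all solutions of \eqref{wave} with data in $\cD$ satisfy
\begin{equation}\label{sep}
\boxed{\,c_T\,E[Su_0,Su_1]\leq\cO_T[u]\leq C_T\,E[Su_0,Su_1]\,}
\end{equation}
The threshold is optimal: if $T<T_\beta$, then $\inf\{\cO_T[u]:\|u_0\|_{L^2}=1\}=0$.
\end{theorem}

By density, the trace and \eqref{sep} extend to all data with $E[Su_0,Su_1]<\infty$.

\begin{theorem}[Convex case]\label{thm:convex}
Assume that
\begin{equation}\label{convex}
\beta g_1(x)-x\,\partial_xg_1(x)\quad\text{is positive definite for all }x\in[0,1].
\end{equation}
Then there are $T_0,c>0$ such that, for $T\geq T_0$, all solutions of \eqref{wave} with data in $\cD$ satisfy
\[
\boxed{\,c\,E[u_0,u_1]\leq\cO_T[u]\,}
\]
\end{theorem}

Condition \eqref{convex} says that $\partial_x(x^{-\beta}g_1)<0$, so it is a convexity condition of Herglotz type on the slices. It holds for separable metrics and whenever $g_1$ is $C^1$-close to $G$. For non-separable metrics we obtain neither the optimal time nor a matching upper bound. We also leave open the case $T=T_\beta$ of Theorem~\ref{thm:sep}.

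\begin{remark}
The Neumann condition above is $\partial_xz=0$. If it is read as $\partial_xu=0$ instead, Theorems~\ref{thm:false} and~\ref{thm:sep} hold with the same proofs. Our solutions are complex valued, and their real or imaginary parts give real counterexamples.
\end{remark}

From now on, $|\cdot|$ is the norm of $L^2(M,dv_G)$ and $\ip{\cdot}{\cdot}$ is the \emph{real part} of its inner product. The norm of $L^2(X,dx\,dv_G)$ is $\|\cdot\|$. A prime denotes $\partial_x$, and an unmarked integral is over $x\in(0,1)$. We write $A\lesssim B$ if $A\leq CB$ with $C$ independent of the functions and frequencies involved, and $A\asymp B$ if $A\lesssim B\lesssim A$.

\subsection{Related results}

For smooth metrics, observability is governed by the geometric control condition~\cite{BLR}. The time $T_\beta$ and the example in Theorem~\ref{thm:false}(c), which has trapped geodesics, are what that condition suggests. The geometry and spectrum of gas giants were studied in~\cite{dHIKM,CDdHT}. We take the conjugation, the trace and the separation of variables from~\cite{dHKT}. Observation at a degenerate endpoint in fractional norms goes back to Gueye~\cite{Gueye} in dimension one.

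The work closest to Theorem~\ref{thm:sep} is that of Wei~\cite{Wei}, who finds the sharp observation time on a Euclidean ball with an inverse-square boundary potential. Wei combines Beurling's theorem with a gap estimate, a counting estimate and a bound on boundary coefficients, all uniform in the angular frequency, following the method of~\cite{KL}. We use the same scheme, but here the gap and the lower bound on the coefficients both follow from one resolvent estimate. The works closest to Theorem~\ref{thm:convex} are those of Enciso, Shao and Vergara~\cite{ESV} and of Jena and Shao~\cite{JS}. They use space-time Carleman estimates to observe the $H^1\times L^2$ energy on balls and on convexly foliated Euclidean domains, for potentials corresponding to $1<k<3/2$. They also allow time-dependent lower order terms.

Our techniques are classical. Differentiating an energy in the normal variable is Kato's method~\cite{Kato}, used for resolvent estimates in~\cite{CV,Datchev}. The passage from a resolvent estimate to observability follows~\cite{BZ,Miller}. The dimension count that proves optimality is in the spirit of Landau~\cite{Landau}. Besides standard elliptic regularity and interpolation, we quote only Sturm's theorems, interior elliptic unique continuation and Beurling's theorem. No Bessel functions, microlocal analysis or perturbation theory of control systems are needed, and no result of~\cite{dHKT} is used.

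\subsection{Structure of the article}

Section~\ref{sec:1d} treats a singular differential equation in $x$ and contains the main estimate. Section~\ref{sec:obs} applies it to gas giants, first in the separable case and then in the convex case. Section~\ref{sec:false} proves Theorem~\ref{thm:false}. Part (c) of that theorem, which already refutes \eqref{claim}, depends only on Sections~\ref{sec:normal} and~\ref{sec:trace}.

\section{A singular $1$-dimensional equation}\label{sec:1d}

\paragraph{Setting.}
Let $C_\beta=k(k-1)>0$. We regard functions on $X$ as functions of $x$ with values in $L^2(M)$, and consider
\begin{equation}\label{P}
P=-\partial_x^2+\frac{C_\beta}{x^2}+L(x)+q .
\end{equation}
Here $q$ is a real function with $xq$ bounded. The $L(x)$, $0<x\leq1$, form a smooth family of nonnegative symmetric differential operators on $M$ with bounded coefficients. At $x=1$ we fix the boundary condition $u=0$, or the condition $u'=\zeta u$ for a smooth real function $\zeta$ on $M$.

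We call $u$ \emph{regular} if it is smooth on $(0,1]\times M$, satisfies the boundary condition, and $w=x^{-k}u$ and $w'$ are bounded in every $H^s(M)$. In that case $\cC u=kw(0)$.

\begin{proposition}\label{prop:key}
Assume that $xL'(x)\gtrsim L(x)$ as quadratic forms. There is $\mu_0\geq1$ such that, whenever $0<\ell\leq1$, $\mu\ell\geq\mu_0$ and $u$ is regular,
\[
\frac{\mu^{2k}}{\ell}\int_0^\ell|u|^2\,dx\lesssim|\cC u|^2+\big\|(\mu+x^{-1})^{k-1}(P-\mu^2)u\big\|^2 .
\]
The constant is independent of $\mu$, $\ell$ and $u$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:key}}

We divide $u$ by a weight that behaves like $x^k$ within a few wavelengths of $x=0$. This replaces the singular potential by a damping term.

Let $f=(P-\mu^2)u$. We may assume that the right-hand side of the estimate is finite. Let $R\geq2$ be a large number and put $\mu_0=8R$ and $\eps=R/\mu$, so that $\eps\leq\ell/8$. Until $R$ is fixed in Step~3, implicit constants are independent of $R$. Define
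\[
\phi=\Big(\frac{x}{x+\eps}\Big)^k\exp\Big(x+\frac{x}{x+\ell}\Big),\qquad
\psi=\frac{\phi'}{\phi}=\underbrace{\frac{k\eps}{x(x+\eps)}}_{\psi_0}+\underbrace{1+\frac{\ell}{(x+\ell)^2}}_{\psi_1}.
\]
Then $1\leq\psi\lesssim1/x$ and $|\psi'|\leq2\psi/x$. The function $v=u/\phi$ solves
\begin{equation}\label{v}
v''+2\psi v'+(\mu^2-L)v=h,\qquad h=-rv-f/\phi,
\end{equation}
where
\[
r=\psi'+\psi^2-\frac{C_\beta}{x^2}-q
=\frac{k(k+1)}{(x+\eps)^2}-\frac{2k^2}{x(x+\eps)}-q+\psi_1'+\psi_1(2\psi_0+\psi_1).
\]
The first three terms on the right are $O(\psi_0/\eps)$ and the others are $O(\psi/\ell)$. Hence $r=O(\psi/\eps)$. With $a_0=\min(\mu x,1)$, set
\[
N=\int a_0\psi|v|^2,\qquad B=\mu^2|v(0)|^2+\int\frac{a_0}{\psi\phi^2}|f|^2,\qquad Z=B+\eps^{-2}N .
\]
These quantities are finite, and
\begin{equation}\label{Z}
N\leq\eps^2Z,\qquad\int\frac{a_0}{\psi}|h|^2\lesssim Z .
\end{equation}
Our goal is to improve the first inequality to $N\leq\frac12\eps^2Z$.

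Let $K=\mu^2|v|^2-\ip{Lv}{v}$ and $F=|v'|^2+K$. Pairing \eqref{v} with $2v'$ and with $v$ gives
\begin{align}
F'&=-4\psi|v'|^2-\ip{L'v}{v}+2\ip{h}{v'},\label{F}\\
K&=|v'|^2-\ip{v'}{v}'-2\psi\ip{v'}{v}+\ip{h}{v}.\label{K}
\end{align}

\smallskip
\emph{Step 1: The derivatives of $v$.}
Let $\delta=\eps^{2/3}\leq1/4$ and
\[
\theta=\frac{(x-1+\delta)_+}{\delta},\qquad a=a_0-\theta^3,\qquad p=\frac{3\theta^2}{\delta}.
\]
Since $F$ is bounded and $a(0)=a(1)=0$, we have $\int(aF)'=0$. By \eqref{F}, this reads
\begin{equation}\label{identity}
\int a\big(4\psi|v'|^2+\ip{L'v}{v}\big)+\int pF=\mu\int_0^{1/\mu}F+2\int a\ip{h}{v'} .
\end{equation}
By \eqref{Z}, the last term is at most $\frac12\int a\psi|v'|^2+CZ$.

Near $x=0$, integrating $|v(x)|^2\leq2|v(0)|^2+2x\int_0^{1/\mu}|v'|^2$ gives
\begin{equation}\label{poincare}
\mu^3\int_0^{1/\mu}|v|^2\leq2B+\mu\int_0^{1/\mu}|v'|^2 .
\end{equation}
On $(0,1/\mu)$ we have $a\psi\geq\mu\eps/(x+\eps)\geq2\mu/3$. Therefore
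\[
\mu\int_0^{1/\mu}F\leq2B+2\mu\int_0^{1/\mu}|v'|^2\leq2B+3\int a\psi|v'|^2 .
\]

Near $x=1$, multiplying \eqref{K} by $p$ and integrating by parts gives
\[
\int pF=2\int p|v'|^2+\int\big((p'-2\psi p)\ip{v'}{v}+p\ip{h}{v}\big)-p\ip{v'}{v}\big|_{x=1}.
\]
By the boundary condition, the last term is bounded in modulus by a constant times $p(1)|v(1)|^2=\int(p'|v|^2+2p\ip{v'}{v})$. On $[1-\delta,1]$ we have $a_0=1$, $\psi\asymp1$, $p\lesssim\eps^{-1}$ and $p+p'\lesssim\eps^{-1}\sqrt p$. Using \eqref{Z} again, we get
\begin{align*}
\int pF&\geq2\int p|v'|^2-C\int_{1-\delta}^1\eps^{-1}|v|\big(\sqrt p\,|v'|+|h|+\eps^{-1}|v|\big)\\
&\geq\int p|v'|^2-CZ .
\end{align*}
Insert these three bounds in \eqref{identity} and use $L'\gtrsim L/x\gtrsim\psi L$. The result is
\begin{equation}\label{step1}
\int a\psi\big(|v'|^2+\ip{Lv}{v}\big)+\int p|v'|^2\lesssim Z .
\end{equation}

\smallskip
\emph{Step 2: The function $v$ away from the endpoints.}
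The weight $b=a^2\psi$ vanishes at both endpoints. Since $|a'|\lesssim\mu$ and $a\leq\mu x$, it satisfies $|b'|+\psi b\lesssim\mu a\psi$. Multiply \eqref{K} by $b$ and integrate by parts. By \eqref{Z}, \eqref{step1} and Cauchy--Schwarz,
\begin{align*}
\mu^2\int b|v|^2&\leq\int b\big(|v'|^2+\ip{Lv}{v}\big)+C\mu\int a\big(\psi|v'|+|h|\big)|v|\\
&\lesssim Z+\mu\sqrt{ZN}\lesssim RZ .
\end{align*}
As $\mu=R/\eps$, this says that
\begin{equation}\label{step2}
\int a^2\psi|v|^2\lesssim R^{-1}\eps^2Z .
\end{equation}

\smallskip
\emph{Step 3: Conclusion.}
Let $0<\eta\leq1/4$, and split the integral $N$ at $1/\mu$ and $1-\eta\delta$.
\begin{itemize}
\item On the first interval $a_0\psi\asymp\mu$. By \eqref{poincare} and \eqref{step1}, it contributes $O(\mu^{-2}Z)=O(R^{-2}\eps^2Z)$.
\item On the second interval $a\geq\eta$. By \eqref{step2}, it contributes $O(\eta^{-2}R^{-1}\eps^2Z)$.
\item On the third interval, $|v(x)|^2\leq2|v(x-\eta\delta)|^2+2\eta\delta\int_{1-2\eta\delta}^1|v'|^2$. The point $x-\eta\delta$ lies in the second interval, and $p\gtrsim1/\delta$ on $[1-2\eta\delta,1]$. So the contribution is $O(\eta^{-2}R^{-1}\eps^2Z+\eta^2\delta^3Z)$.
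\end{itemize}
Since $\delta^3=\eps^2$, we have shown that $N\leq C(\eta^2+\eta^{-2}R^{-1})\eps^2Z$. Fix $\eta$ small and then $R$ large. Then $N\leq\frac12\eps^2Z$, that is, $N\leq\eps^2B$.

It remains to return to $u$. We have $\phi\leq e^2$, and $a_0\psi\gtrsim1/\ell$ on $(0,\ell)$, so $\ell^{-1}\int_0^\ell|u|^2\lesssim N$. We also have $v(0)=\eps^k\cC u/k$. Finally, $a_0/(\psi\phi^2)$ is $O(1)$ for $\mu x\geq1$ and $O((\mu x)^{2-2k})$ for $\mu x\leq1$. Hence
\[
\eps^2B\lesssim\mu^{-2k}\big(|\cC u|^2+\|(\mu+x^{-1})^{k-1}f\|^2\big),
\]
which proves the proposition.\qed

\subsection{Counting frequencies in the scalar case}\label{sec:count}

For $\omega\geq0$, let
\[
P_\omega=-\partial_x^2+\frac{C_\beta}{x^2}+\omega x^\beta
\]
on $L^2(0,1)$. We impose the Friedrichs condition at $0$, and either $u(1)=0$ or $u'(1)=\zeta u(1)$ with a fixed $\zeta\leq0$. The eigenvalues $\mu_j(\omega)^2$, $j\geq1$, are positive and simple. The depth reached by a wave of frequency $\mu>0$ is
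\[
\ell(\mu,\omega)=\min\big(1,(\mu^2/\omega)^{1/\beta}\big),\qquad\ell(\mu,0)=1 .
\]
The function $\Theta_\omega(\mu)=\int(\mu^2-\omega x^\beta)_+^{1/2}$ satisfies, with $\ell=\ell(\mu,\omega)$,
\begin{equation}\label{action}
\frac{d\Theta_\omega}{d\mu}=\int_0^\ell\frac{dx}{\sqrt{1-\omega x^\beta/\mu^2}}\leq\frac{\ell\,T_\beta}{2},
\qquad\text{with equality if }\mu^2\leq\omega .
\end{equation}

\begin{lemma}\label{lem:count}
Uniformly in $\omega\geq0$ and $\mu>0$,
\[
\#\{j:\mu_j(\omega)\leq\mu\}=\pi^{-1}\Theta_\omega(\mu)+O(1).
\]
\end{lemma}

\begin{proof}
The $j$-th eigenfunction has $j-1$ zeros in $(0,1)$, by Sturm's oscillation theorem (see~\cite{Zettl}). By Sturm comparison, it is therefore enough to count the zeros in $(0,1)$ of a nontrivial real solution of $P_\omega y=\mu^2y$.

Let $\omega>0$; the case $\omega=0$ follows by letting $\omega\to0$. Put $x_*=(\mu^2/\omega)^{1/\beta}$, $s=x/x_*$ and $\lambda=\mu x_*$. Then
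\[
y_{ss}+(Q-C_\beta s^{-2})y=0,\qquad Q=\lambda^2(1-s^\beta),\qquad\Theta_\omega(\mu)=\int_0^{1/x_*}Q_+^{1/2}\,ds .
\]
There is at most one zero with $s\geq1$. An interval $I\subset(0,1)$ with $|I|\sup_I\sqrt Q=O(1)$ contributes $O(1)$ both to the number of zeros and to the integral. This settles the case $\lambda\leq8$. For $\lambda>8$ it leaves only $J=[\lambda^{-1},1-\lambda^{-2/3}]$.

On $J$, the substitution $Y=Q^{1/4}y$, $d\xi=\sqrt Q\,ds$ gives $Y_{\xi\xi}+(1+r)Y=0$, where $r=Q^{-3/4}(Q^{-1/4})_{ss}-C_\beta/(s^2Q)$. We have
\[
\int_J|r|\,d\xi\lesssim\lambda^{-1}\int_J\big(s^{-2}+(1-s)^{-5/2}\big)\,ds\lesssim1 .
\]
The angle $\vartheta=\arg(Y_\xi+iY)$ satisfies $\vartheta_\xi=1+r\sin^2\vartheta$. It crosses $\pi\Z$, always upwards, exactly at the zeros of $y$. So any subinterval of $J$ contains $\pi^{-1}\int d\xi+O(1)$ zeros, the integral being over that subinterval.
\end{proof}

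\section{Boundary observability for gas giants}\label{sec:obs}

\subsection{Normal form and Friedrichs condition}\label{sec:normal}

The Laplace--Beltrami operator of $g$ is $z\mapsto-\sigma^{-2}(\sigma^2z')'+x^\beta\triangle_{g_1(x)}z$. Substituting $z=u/\sigma$ shows that $\triangle_g$ has the form \eqref{P}, with
\[
Lu=-x^\beta\operatorname{div}_G(g_1^{-1}d_yu),\qquad
q=\frac{2(1-k)\rho'}{x\rho}+\frac{\rho''-L\rho}{\rho}.
\]
The function $xq$ and all its tangential derivatives are bounded. The Neumann condition becomes $u'=(\sigma'/\sigma)u$ at $x=1$. Since
\[
x\partial_x(x^\beta g_1^{-1})=x^\beta g_1^{-1}(\beta g_1-x\partial_xg_1)g_1^{-1},
\]
condition \eqref{convex} implies $xL'\gtrsim L$.

The form domain $V$ is the closure of the smooth functions that vanish near $x=0$, and also at $x=1$ in the Dirichlet case. Because $C_\beta>0$, while $q$ and the boundary term are of lower order, its norm is equivalent to
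\[
\|u\|_V=\|u'\|+\|u/x\|+\|x^{\beta/2}d_yu\| .
\]
Thus $V$ embeds compactly in $L^2$, and $\triangle_g$ has discrete spectrum. For a null vector $u$, the function $u/\sigma$ is locally constant, and $\sigma/x\notin L^2$ forces $u=0$. Hence $\triangle_g$ is positive definite and $\|u\|_V\asymp\|\triangle_g^{1/2}u\|$.

\subsection{The observation trace}\label{sec:trace}

The two lemmas of this section do not use \eqref{convex}.

\begin{lemma}\label{lem:regular}
Every $u\in\cD$ is regular. If $u$ is an eigenfunction with $\cC u=0$, then $u$ and $u'$ vanish to infinite order at $x=0$ in every $H^s(M)$.
\end{lemma}

\begin{proof}
We begin with tangential regularity. The form of $\triangle_g$ is coercive on $V$, and it remains bounded on $V$ when its coefficients are differentiated in $y$. So difference quotients in $y$ show that, if the tangential derivatives of $f$ up to order $s$ lie in $L^2$, then those of $\triangle_g^{-1}f$ lie in $V$. With $\gamma=2/(\beta+2)$ we have $\omega^\gamma\leq x^{-2}+\omega x^\beta$ for all $\omega\geq0$. Expanding in eigenfunctions of $\triangle_G$, we get $V\subset L^2_xH_y^\gamma$. Therefore $\triangle_g^{-1}$ is bounded from $L^2_xH^s_y$ to $L^2_xH_y^{s+\gamma}$ for integers $s\geq0$, and by interpolation for all $s\geq0$.

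By iteration, $\cD\subset L^2_xH^s_y$ for all $s$. Hence all tangential derivatives of $u\in\cD$ lie in $V$, and so $u=O(x^{1/2})$. Here and below, such bounds hold in every $H^s(M)$. Elliptic regularity gives smoothness on $(0,1]\times M$.

Suppose now that $u$ and $\triangle_gu$ are $O(x^a)$, with $a>0$ and $a\neq k-1$. Then $h=-u''+C_\beta x^{-2}u$ is $O(x^{a-1})$. By variation of constants,
\[
u=Ax^k+\widetilde Ax^{1-k}+\frac{1}{2k-1}\Big(x^{1-k}\int_0^xt^kh\,dt+x^k\int_x^{x_0}t^{1-k}h\,dt\Big),
\]
where $x_0=1$ if $a<k-1$ and $x_0=0$ otherwise. Since $u$ is bounded, $\widetilde A=0$. Thus
\begin{equation}\label{boot}
u=Ax^k+O(x^{a+1}),\qquad u'=kAx^{k-1}+O(x^a).
\end{equation}
Start from some $a\in(0,1/2]$ with $k-a\notin\Z$, and apply \eqref{boot} repeatedly to all elements of $\cD$. After finitely many steps they are all $O(x^k)$. Then \eqref{boot} with $a=k$ says that $u$ is regular. For an eigenfunction with $\cC u=0$, the iteration continues indefinitely with $A=0$.
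\end{proof}

\begin{lemma}\label{lem:hardy}
For $u\in\cD$,
\[
\|x^{1-k}u\|\lesssim\|\triangle_g^{(k-1)/2}u\|
\qquad\text{and}\qquad
|\cC u|\lesssim\|\triangle_g^{(k+1)/2}u\| .
\]
\end{lemma}

\begin{proof}
Let $f=\triangle_gu$ and $w=x^{-k}u$, so that $-w''-2kx^{-1}w'+Lw=x^{-k}(f-qu)$. Pair this equation with $x^jw$, where $1\leq j<2k$. Integrating by parts and dropping two nonnegative terms, we get
\begin{equation}\label{hardy}
-\frac{2k-j}{2}\int x^{j-1}(|w|^2)'\leq\int x^{j-2k}\big(|f|+Cx^{-1}|u|\big)|u|+C|u(1)|^2 .
\end{equation}
Note that $|u(1)|\leq\|u\|_V$.

First take $j=2k+2-2s$ with $1<s\leq k$. Up to a multiple of $|u(1)|^2$, the left-hand side is a positive multiple of $\|x^{-s}u\|^2$. Since $x^{1-2s}\leq\eta x^{-2s}+C_\eta$ for every $\eta>0$, we obtain
\begin{equation}\label{hardy2}
\|x^{-s}u\|\lesssim\|x^{2-s}\triangle_gu\|+\|u\|_V .
\end{equation}
The bound $\|x^{-s}u\|\lesssim\|\triangle_g^{s/2}u\|$ holds for $s=0$ and $s=1$. By \eqref{hardy2} and induction, it holds for all integers $0\leq s\leq k$. Interpolation between $0$ and $\lfloor k\rfloor$ gives it for $s=k-1$, which is the first claim.

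Now take $j=1$. Then \eqref{hardy}, followed by \eqref{hardy2} with $s=k$, gives
\[
|w(0)|\lesssim\|x^{1-k}f\|+\|x^{-k}u\|+\|u\|_V\lesssim\|x^{1-k}f\| .
\]
The first claim, applied to $f$, yields the second.
\end{proof}

By the second bound, it is enough to prove the inequalities in Theorems~\ref{thm:sep} and~\ref{thm:convex} when the data are finite sums of eigenfunctions.

\subsection{A resolvent estimate}

\begin{proposition}\label{prop:res}
Assume \eqref{convex}. For all $\mu\in\R$ and $u\in\cD$,
\begin{equation}\label{res}
(1+|\mu|)^k\|u\|\lesssim|\cC u|+\big\|(|\mu|+\triangle_g^{1/2})^{k-1}(\triangle_g-\mu^2)u\big\| .
\end{equation}
\end{proposition}

\begin{proof}
For $|\mu|\geq\mu_0$, combine Proposition~\ref{prop:key} for $\ell=1$ with Lemma~\ref{lem:hardy}.

To treat bounded $\mu$, we first show that $\cC$ is injective on each eigenspace. Let $\triangle_gu=\lambda u$ and $\cC u=0$. Take $s>k$ so large that $c_s=s(s-1)-C_\beta\geq1$, and put
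\[
v=x^{-s}u,\qquad F=x^2|v'|^2+c_s|v|^2-x^2\ip{Lv}{v}.
\]
Let $C\geq2$ be a bound for $x(q-\lambda)$. Since $L'\geq0$, for $x\leq2/C$ we have
\begin{align*}
F'&=(2-4s)x|v'|^2+2x^2\ip{(q-\lambda)v}{v'}-\ip{(x^2L)'v}{v}\\
&\leq C(x^2|v'|^2+|v|^2)-2x\ip{Lv}{v}\leq CF .
\end{align*}
By Lemma~\ref{lem:regular}, $F(0^+)=0$. So $F\leq0$ on $(0,2/C)$, and hence $c_s|u|^2\leq x^2\ip{Lu}{u}$ there. Letting $s\to\infty$ shows that $u=0$ near $x=0$. An eigenfunction of a smooth Laplace--Beltrami operator that vanishes on an open set vanishes on every connected component meeting that set~\cite{Aronszajn}. Thus $u=0$.

Now let $|\mu|\leq\mu_0$, let $\lambda$ be an eigenvalue nearest to $\mu^2$, and let $\Pi$ be its eigenprojection. Only finitely many $\lambda$ occur, so $\|\Pi u\|\lesssim|\cC\Pi u|$. Every other eigenvalue $\tilde\lambda$ satisfies $|\tilde\lambda-\mu^2|\geq\frac12|\tilde\lambda-\lambda|\gtrsim\tilde\lambda$. For $u^\perp=u-\Pi u$, Lemma~\ref{lem:hardy} therefore gives
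\[
\|u^\perp\|+|\cC u^\perp|\lesssim\|\triangle_g^{(k+1)/2}u^\perp\|\lesssim\|\triangle_g^{(k-1)/2}(\triangle_g-\mu^2)u\| .
\]
The triangle inequality now yields \eqref{res}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}: the separable case}

Let $(e_m)$ be an orthonormal eigenbasis of $\triangle_G$, with eigenvalues $\omega_m\to\infty$. Then $\triangle_g=\bigoplus_mP_{\omega_m}$, with $\zeta=1-k$ in the Neumann case. For $\omega=\omega_m$, write $\mu_j=\mu_j(\omega)$. Let $\Phi_j$ be a corresponding real normalized eigenfunction of $P_\omega$, and define $A_j$ by $\cC(\Phi_je_m)=A_je_m$.

\begin{lemma}\label{lem:modes}
Uniformly in $m$ and $j$,
\[
\mu_1\gtrsim1,\qquad\mu_{j+1}-\mu_j\gtrsim1,\qquad A_j^2\asymp\frac{\mu_j^{2k}}{\ell(\mu_j,\omega)} .
\]
\end{lemma}

\begin{proof}
\emph{The gap.} The first bound holds because $\triangle_g$ is positive definite. By \eqref{res}, $|A_j|\gtrsim\mu_j^k$. The function $u=(\Phi_j-A_jA_{j+1}^{-1}\Phi_{j+1})e_m$ has $\cC u=0$ and $\|u\|\geq1$. So \eqref{res} with $\mu=\mu_{j+1}$ gives $\mu_{j+1}^k\lesssim\mu_{j+1}^{k-1}(\mu_{j+1}^2-\mu_j^2)$, which implies the second bound.

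We now drop the index $j$ and write $\ell=\ell(\mu,\omega)$. Since $\Phi(1)\Phi'(1)\leq0$,
\begin{equation}\label{form}
\int\Big(\Phi'^2+\big(C_\beta x^{-2}+\omega x^\beta\big)\Phi^2\Big)\leq\mu^2 .
\end{equation}
In particular the potential is at most $\mu^2$ at some point, so $\mu\ell\geq C_\beta^{1/2}$.

\emph{Lower bound for $A$.} If $\mu<\mu_0$, then $\ell\gtrsim1$ and the bound $|A|\gtrsim\mu^k$ suffices. Otherwise let $\tilde\ell=\min(1,C_1\ell)$, where $C_1^\beta\geq2$ and $C_1C_\beta^{1/2}\geq\mu_0$. Then $\mu\tilde\ell\geq\mu_0$, and \eqref{form} gives $\int_0^{\tilde\ell}\Phi^2\geq1/2$. Proposition~\ref{prop:key} yields $A^2\gtrsim\mu^{2k}/\tilde\ell\gtrsim\mu^{2k}/\ell$.

\emph{Upper bound for $A$.} Let $Q=\mu^2-\omega x^\beta$ and $x_1=\mu^{-1}\min(1,C_\beta^{1/2}/4)\leq\ell/4$. On $(0,\ell/2]$ we have $(1-2^{-\beta})\mu^2\leq Q\leq\mu^2$. The function $w=x^{-k}\Phi$ solves $(x^{2k}w')'=-x^{2k}Qw$. Integrating twice gives $|w-w(0)|\leq\frac16\sup_{(0,x_1]}|w|$ on $(0,x_1]$. Hence $|w(x_1)|\geq\frac45|w(0)|$, and $F=\Phi'^2+Q\Phi^2$ satisfies $F(x_1)\gtrsim\mu^{2-2k}A^2$. On $[x_1,\ell/2]$,
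\[
|F'|=\big|2C_\beta x^{-2}\Phi\Phi'+Q'\Phi^2\big|\lesssim\Big(\frac1{\mu x^2}+\frac{|Q'|}{\mu^2}\Big)F,
\]
and the factor in parentheses has bounded integral. By Gronwall's lemma, $F\gtrsim\mu^{2-2k}A^2$ on this whole interval. Finally \eqref{form} gives
\[
\ell\mu^{2-2k}A^2\lesssim\int_{x_1}^{\ell/2}F\leq2\mu^2 .\qedhere
\]
\end{proof}

\paragraph{The two-sided inequality.}
We use Beurling's theorem~\cite{Beurling} (see also~\cite{KL}) in the following form. Suppose that distinct points of $\Lambda\subset\R$ are at distance at least $d>0$, and that $\#(\Lambda\cap I)\leq D|I|+C_0$ for every interval $I$. Then, for $T>2\pi D$ and all finitely supported $(a_\tau)$,
\begin{equation}\label{beurling}
\int_0^T\Big|\sum_{\tau\in\Lambda}a_\tau e^{i\tau t}\Big|^2dt\asymp\sum_{\tau\in\Lambda}|a_\tau|^2,
\end{equation}
with constants depending on $\Lambda$ and $T$.

By Lemmas~\ref{lem:count} and~\ref{lem:modes} and by \eqref{action}, the sets $\Lambda_m=\{\pm\mu_j(\omega_m):j\geq1\}$ satisfy these hypotheses with $D=T_\beta/(2\pi)$ and with $d,C_0$ independent of $m$. To make the constants in \eqref{beurling} uniform in $m$, list the countably many finite subsets of the sets $\Lambda_m$. Place translates of them one after another on $\R$, separated by gaps of length $d+C_0/D$. The union satisfies the same hypotheses. Translating the frequencies does not change the modulus of the sum, so one application of \eqref{beurling} to this union covers every $m$.

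A solution $u=\sum_{m,j,\pm}a^\pm_{mj}e^{\pm i\mu_jt}\Phi_je_m$ therefore satisfies, for $T>T_\beta$,
\[
\cO_T[u]=\sum_m\int_0^T\Big|\sum_{j,\pm}a^\pm_{mj}A_je^{\pm i\mu_jt}\Big|^2dt
\asymp\sum_{m,j,\pm}\mu_j^{2k}\Big(1+\frac{\omega_m}{\mu_j^2}\Big)^{1/\beta}|a^\pm_{mj}|^2 .
\]
The last sum equals $\frac12E[Su_0,Su_1]$. This proves \eqref{sep}.

\paragraph{Optimality.}
Let $T<T_\beta$. Choose $T_*$ and $\theta\in(0,1)$ with $T<T_*<\theta^{2/\beta}T_\beta$. Let $\chi$ be smooth, equal to $1$ on $[0,T]$, and compactly supported in an open interval of length $T_*$. For large $\omega=\omega_m$ put $I=[\theta\sqrt\omega,\sqrt\omega]$, and consider
\[
u=\sum_{\mu_j\in I}a_je^{i\mu_jt}\Phi_je_m,\qquad\sum_j|a_j|^2=1 .
\]
By Lemma~\ref{lem:count} and \eqref{action}, the number of terms is $O(\sqrt\omega)$ and is at least $\theta^{2/\beta}T_\beta|I|/(2\pi)-C$.

On the interval of length $T_*$, the Fourier coefficients of $\chi\,\cC u$ are proportional to
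\[
\sum_ja_jA_j\widehat\chi(\xi-\mu_j),\qquad\xi\in\frac{2\pi}{T_*}\Z .
\]
At most $T_*(|I|+2\omega^{1/4})/(2\pi)+1$ of the points $\xi$ lie within distance $\omega^{1/4}$ of $I$. For large $\omega$ this is less than the number of unknowns $a_j$, so we can make all those coefficients vanish. The function $\widehat\chi$ decays rapidly, and $|A_j|\lesssim\omega^{(k+1)/2}$ by Lemma~\ref{lem:hardy}. Hence the $\ell^2$ norm of the remaining coefficients tends to $0$ as $m\to\infty$. Thus $\cO_T[u]\to0$, while $\|u_0\|=1$.\qed

\subsection{Proof of Theorem~\ref{thm:convex}: the convex case}

Write $u=\sum_\tau e^{i\tau t}U_\tau$ as a finite sum with $\triangle_gU_\tau=\tau^2U_\tau$. Then $|\tau|\gtrsim1$, and the energy is $E=2\sum_\tau|\tau|^{2k}\|U_\tau\|^2$. Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with integral $1$, so that $|\widehat\chi|\geq1/2$ on $[-1,1]$. For $T\geq1$, we apply \eqref{res} to
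\[
W(\mu)=\frac1T\int_0^T\chi(t/T)e^{-i\mu t}u(t)\,dt=\sum_\tau\widehat\chi\big(T(\mu-\tau)\big)U_\tau,
\]
square, and integrate over $\mu\in\R$. Terms with different $|\tau|$ are orthogonal.

If $|\mu-\tau|\leq1/T$, the coefficient of $U_\tau$ has modulus at least $1/2$, and that of $U_{-\tau}$ is $O(1/T)$. So for large $T$ the left-hand side is $\gtrsim T^{-1}E$. By Plancherel's theorem, the trace term is $\lesssim T^{-2}\cO_T[u]$. For the last term we use
\[
(|\mu|+|\tau|)^{k-1}|\tau^2-\mu^2|\lesssim|\tau|^k(1+|\mu-\tau|)^k|\mu-\tau| .
\]
After the substitution $s=T(\mu-\tau)$, this shows that the last term is $\lesssim T^{-3}E$. Altogether
\[
E\lesssim T^{-1}\cO_T[u]+T^{-2}E,
\]
with a constant independent of $T$. The theorem follows by taking $T$ large.\qed

\section{Consequences and counterexamples}\label{sec:false}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
(a) Fix a nonzero $f\in C_c^\infty(0,1)$ and take $u_0=0$, $u_1=fe_m\in\cD$. Then $\mathcal E_\nu[u_0,u_1]=\|f\|^2_{H_x^{k-1}}$ does not depend on $m$. For $T>T_\beta$, Theorem~\ref{thm:sep} gives
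\[
\cO_T[u]\geq c_T\|\triangle_g^{(k-1)/2}u_1\|^2\geq c_T\,\mu_1(\omega_m)^{2k-2}\|f\|^2_{L^2(0,1)} .
\]
This tends to infinity with $m$, because $k>1$ and the spectrum of $\triangle_g$ is discrete.

(b) This follows from the last assertion of Theorem~\ref{thm:sep}, since $\mathcal E_\nu[u_0,u_1]\gtrsim\|u_0\|^2$.

(c) Let $g_1(x)=\alpha(x)G$, where $\alpha$ is smooth and positive on $[0,1]$, equals $1$ near $0$, and equals $x^\beta$ on $[1/2,1]$. Each subspace $L^2(0,1)\otimes e_m$ reduces $\triangle_g$. For $x\geq1/2$ we have $g=dx^2+G$ and $\sigma=1$. So, with $\omega=\omega_m$,
\[
(\triangle_g-\omega)(fe_m)=-f''e_m\qquad\text{for }f\in C_c^\infty(1/2,1).
\]
Fix an integer $d>k+2$ and a $d$-dimensional space of such functions $f$. On this space $\|f''\|\leq C_d\|f\|$. By the spectral theorem, there are $d$ orthonormal eigenfunctions $\Phi_je_m$ whose eigenvalues $\mu_j^2$ lie within $2C_d$ of $\omega$. Hence $\mu_j-\sqrt\omega=O(\omega^{-1/2})$. Their traces $A_je_m$ satisfy $A_j=O(\omega^{(k+1)/2})$ by Lemma~\ref{lem:hardy}.

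Choose a unit vector $(a_1,\dots,a_d)$ that solves the $d-1$ linear equations
\[
\sum_ja_jA_j(\mu_j-\sqrt\omega)^p=0,\qquad p=0,\dots,d-2 .
\]
The solution $u=\sum_ja_je^{i\mu_jt}\Phi_je_m$ has $\|u_0\|=1$. By Taylor's formula, uniformly for $t\in[0,T]$,
\[
|\cC u(t)|=\Big|\sum_ja_jA_je^{i(\mu_j-\sqrt\omega)t}\Big|\leq C_{d,T}\,\omega^{(k+1)/2}\,\omega^{-(d-1)/2}.
\]
This tends to $0$ as $m\to\infty$.
\end{proof}

\begin{remark}
Three steps of the argument in~\cite{dHKT} account for the discrepancy.
\begin{itemize}
\item It uses $\mu_j(\omega)\sim2\pi j/(\beta+2)$, uniformly in $\omega$. By Lemma~\ref{lem:count}, $\mu_j(\omega)\sim\pi j$ for fixed $\omega$, and the frequencies are denser than this near $\sqrt\omega$.
\item It estimates the boundary coefficients as if $\omega$ were $0$. By Lemma~\ref{lem:modes}, their squares carry the unbounded factor $1/\ell(\mu_j,\omega)$.
\item It treats a change of the metric away from $x=0$ as a compact perturbation. Such a change alters the principal symbol and can trap geodesics, as in (c).
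\end{itemize}
\end{remark}

\end{document}
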